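# The Cost of Sharing a Turnpike

Claude

*Autonomous unpublished manuscript*

**Abstract.** Isoelastic investors with different risk aversions hold shares of one fund. This paper asks what fraction of their individually optimal certainty equivalents the fund can deliver to all of them at a long horizon $T$. In an arbitrage-free semimartingale market where certainty equivalents change at most exponentially, a fraction of order $T^{-1/2}$ is feasible for any compact set of risk aversions that excludes logarithmic utility. In diffusion models whose ergodic HJB equation satisfies smoothness, nondegeneracy and ergodicity conditions, we find the exact order. For $n$ equally spaced risk aversions in a fixed compact interval, one horizon-independent fund gives the investor with risk aversion $1-p$ at least a constant times $\min(n,\sqrt T)^{-\kappa(p)}$. On average over the investors, no fund improves on this profile by more than a constant factor. The exponent $\kappa(p)\in[0,1]$ is explicit. It equals one in complete markets, and is smaller when the long-run premia on unhedgeable risk vary with risk aversion.

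*Keywords:* Portfolio Choice, Incomplete Markets, Long-Run, Collective Investment, Turnpikes.

## 1. Introduction

Turnpike theorems reduce long-term portfolio choice to one number, the investor's risk aversion at high wealth. They give no advice to investors who differ in this number but must hold the same portfolio. Guasoni, Kardaras, Robertson and Xing (2014, Example 2.21), henceforth GKRX, show that a fund manager who maximizes a fixed weighted sum of the participants' utilities ends up investing for the least risk averse of them. That objective therefore fails to balance the participants' interests. Can any portfolio balance them, and how well?

This paper answers the question in terms of a fund's *efficiency* for a participant. This is the certainty equivalent of the fund, divided by the best one that she could obtain alone. Two simple policies set the scale. In the Black–Scholes model, constant proportions have exponentially small efficiency for all risk aversions but at most one. Splitting the capital among the optimal portfolios of $n$ participants guarantees $1/n$, which says little for a large pool.

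There are three findings. First, the loss from pooling need only be polynomial in the horizon. In an arbitrage-free semimartingale market whose optimal log certainty equivalents are $O(T)$, some fund has efficiency at least $cT^{-1/2}$ on any given compact set of risk aversions that excludes logarithmic utility.

Second, for a class of multifactor diffusion models with well-behaved long-run solutions (Assumption 2.4), the exact order is $\min(n,\sqrt T)^{-\kappa}$ for $n$ equally spaced risk aversions, where

$$\kappa=\frac{\gamma\langle|\dot u|^2\rangle}{\gamma\langle|\dot u|^2\rangle+\langle|\dot\nu|^2\rangle}.$$

Here $\gamma$ is the participant's risk aversion, and $\langle\cdot\rangle$ is the average under her long-run probability. The terms $\dot u$ and $\dot\nu$ are the sensitivities to risk aversion of her long-run portfolio and of her premia on unhedgeable risk. One explicit fund attains this order for all participants and horizons at once. Any fund can exceed it by a large factor only for a small proportion of them.

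Third, in this class incompleteness makes pooling cheaper. In a complete market $\kappa=1$, so at long horizons splitting the capital is optimal up to a constant. With unhedgeable risk, splitting can be beaten by a power of $n$. In the Ornstein–Uhlenbeck example of GKRX, $\kappa=(8\gamma-4)/(8\gamma-3)$ for $\gamma>1/2$, so every exponent in $(0,1)$ occurs.

The myopic probabilities explain this effect. Each participant chooses like a logarithmic investor under her own myopic probability, and these probabilities separate as the horizon grows. Different participants therefore care about different scenarios, and a good fund learns whose scenario is unfolding. Traded shocks reveal this at a cost, because the fund takes its position before seeing them. Unhedgeable shocks add information for free.

Portfolio turnpikes go back to Mossin (1968). Dybvig, Rogers and Back (1999) treat complete markets, while GKRX and Robertson and Xing (2017) treat incomplete ones. Guasoni, Muhle-Karbe and Xing (2017) use the ratio of certainty equivalents to compare investors with the *same* asymptotic risk aversion. In the literature on collective investment, Jensen and Nielsen (2016) measure the losses of two investors who share a portfolio linearly. Balter and Schweizer (2021) obtain minimax-regret menus of lognormal payoffs, and Desmettre and Steffensen (2023) find equilibrium strategies for an average of certainty equivalents. I am not aware of earlier results on the best long-run order of efficiency over all dynamic strategies.

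The closest mathematical relatives are the universal portfolios of Cover (1991) and Ordentlich and Cover (1998), and the redundancy theorems of Rissanen (1984), Clarke and Barron (1994), and Yagli, Altuğ and Verdú (2018). In those results one unknown parameter costs a factor $\sqrt T$. In a complete market, minus the logarithm of efficiency is a Rényi divergence from the myopic probability, so the case $\kappa=1$ is their expected counterpart. The main novelty here is the exponent for incomplete markets, where the manager cannot choose an arbitrary probability.

The proofs use the long-run identities of Guasoni and Robertson (2012) and the perturbed test function method (Kushner, 1984). The orthogonal splitting into primal and dual directions under the myopic probability is an idea of Kramkov and Sîrbu (2006).

Section 2 states an abstract bound for semimartingales, the explicit result for diffusions, and three applications. Sections 3 and 4 contain the proofs. The results identify orders of magnitude, not best constants, and the exact order in markets with jumps is left open.

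## 2. Main Results

The first subsection gives a bound that is independent of market structure. The second finds the exact order in diffusion models.

### 2.1. The Abstract Bound

A market has a safe asset $S^0>0$, with $S^0_0=1$, and $d$ risky assets whose discounted prices form a semimartingale $\tilde S$. A *fund* is a nonnegative wealth process $X=S^0(1+\int H\,d\tilde S)$. Convex combinations of funds, called *mixtures*, are again funds. Participants share the payoff in proportion to their capital.

For $p<1$, set $\gamma=1-p$ and $q=p/(p-1)$. A participant with risk aversion $\gamma$ assigns to a payoff $\xi\ge0$ the certainty equivalent

$$\|\xi\|_p=\mathbb E[\xi^p]^{1/p}\quad(p\ne0),\qquad\|\xi\|_0=\exp\mathbb E[\log\xi],$$

where $\|\xi\|_0=0$ if the negative part of $\log\xi$ is not integrable. The *efficiency* of a fund $X$ is

$$e^T_p(X)=\frac{\|X_T\|_p}{\mathrm{CE}^T_p},\qquad \mathrm{CE}^T_p=\sup_{X}\|X_T\|_p.\tag{2.1}$$

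Thus, joining the fund is as costly as giving up the fraction $1-e^T_p(X)$ of one's capital.

**Assumption 2.1.** On each interval $[0,T]$, $S^0$ lies between two positive constants, and $\tilde S$ is a sigma-martingale under some equivalent probability.

**Theorem 2.2 (Abstract Bound).** *Let $p_-<p_+<1$, and let $K\subset(p_-,p_+)\setminus\{0\}$ be compact. There is $c>0$, depending only on $K$ and $p_\pm$, with the following property. If Assumption 2.1 holds and $\mathrm{CE}^T_{p_+}<\infty$, then some finite mixture $X$ of isoelastic optimal portfolios for the horizon $T$ satisfies*

$$e^T_p(X)\ge c\left(1+\log\frac{\mathrm{CE}^T_{p_+}}{\mathrm{CE}^T_{p_-}}\right)^{-1/2}\quad\text{for all }p\in K.\tag{2.2}$$

If $\log\mathrm{CE}^T_{p_\pm}=O(T)$, the right side is at least of order $T^{-1/2}$. Example 2.9 shows that this order cannot be improved in general.

### 2.2. The Explicit Cost for Diffusions

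Assumption 2.1 is not needed in this subsection. Let $W$ be a multidimensional Brownian motion, and let $E$ be an open subset of a Euclidean space. The safe rate is $r(Y_t)$. The state $Y$ and the cumulative excess returns $R$ follow

$$dY_t=b(Y_t)\,dt+a(Y_t)\,dW_t,\qquad dR_t=\mu(Y_t)\,dt+\sigma(Y_t)\,dW_t.\tag{2.3}$$

**Assumption 2.3.** The coefficients are continuous on $E$, and $\Sigma=\sigma\sigma'$ is positive definite. The process $Y$ starts at a fixed $y_0\in E$ and remains in $E$.

Let $\theta=\sigma'\Sigma^{-1}\mu$ be the market price of risk, and let $\Pi=\sigma'\Sigma^{-1}\sigma$ be the orthogonal projection onto the hedgeable directions. Portfolio weights $\pi$ are identified with the exposure $u=\sigma'\pi$, which satisfies $\Pi u=u$. Write

$$Lf=\tfrac12\operatorname{tr}(aa'\nabla^2f)+b\cdot\nabla f,\qquad Df=a'\nabla f.$$

In a form that includes $p=0$, the ergodic HJB equation is

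$$\ell(p)=r+Lw_p+\frac{|\theta+p\,\Pi Dw_p|^2}{2(1-p)}+\frac p2|Dw_p|^2.\tag{2.4}$$

The constant $\ell(p)$ is the growth rate of the certainty equivalent. A solution defines the long-run exposure, the unhedgeable risk premia, and the drift of the long-run probability:

$$u_p=\frac{\theta+p\,\Pi Dw_p}{1-p},\qquad\nu_p=p(I-\Pi)Dw_p,\qquad\beta_p=u_p+\nu_p-\theta.\tag{2.5}$$

Set $\hat L_p=L+\beta_p\cdot D$. Dots denote derivatives in $p$.

**Assumption 2.4.** The following hold on an open interval $\mathcal I\subseteq(-\infty,1)$.

i) Equation (2.4) has solutions $(\ell(p),w_p(y))$, smooth in $(p,y)$, and $\lambda(p)=p\,\ell(p)$ satisfies $\ddot\lambda>0$.

ii) There are a continuous function $A$ on $\mathcal I$ and functions $\chi_p\in C^2(E)$ such that

$$\hat L_p\chi_p+(1-p)|\dot u_p|^2=A(p).\tag{2.6}$$

iii) For each point of $\mathcal I$ there are a neighborhood, a function $\Phi\in C^2(E)$ with $\Phi\ge1$, and constants $c_0,C>0$ such that, for all $p$ in the neighborhood,

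$$|\theta|^2+|f|+|Df|^2\le C\Phi\quad\text{for }f\in\{\Phi,\chi_p,w_p,\dot w_p,\ddot w_p\},\tag{2.7}$$

$$\hat L_p\Phi+\tfrac12|D\Phi|^2\le C-2c_0\Phi,\tag{2.8}$$

$$-p\,w_p\le\min(1,1-p)\,\Phi.\tag{2.9}$$

Conditions (2.6) and (2.8) express ergodicity under the long-run probability. Condition (2.9) controls the end of the investment period, as does the integrability condition in Assumption 2.14 of GKRX. Proposition 2.7 gives criteria for three classes of models.

The long-run probability $\hat{\mathbb P}^p$ has density $\mathcal E(\int\beta_p(Y)\cdot dW)_T$ on $\mathcal F_T$, where $\mathcal E$ is the stochastic exponential. Write $\langle f\rangle_p=\lim_{T\to\infty}T^{-1}\hat{\mathbb E}^p\int_0^Tf(Y_t)\,dt$. The *pooling exponent* is

$$\kappa(p):=\frac{A(p)}{\ddot\lambda(p)}=\frac{(1-p)\langle|\dot u_p|^2\rangle_p}{(1-p)\langle|\dot u_p|^2\rangle_p+\langle|\dot\nu_p|^2\rangle_p}\in[0,1].\tag{2.10}$$

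Lemma 4.2 proves the second equality. In a complete market $\nu_p=0$, whence $\kappa\equiv1$.

For a compact interval $J$ of length $|J|>0$, let the pool $J_n$ consist of the midpoints of its $n$ equal subintervals, and let $J_\infty=J$. Denote by $\operatorname{av}_{p\in J_n}$ the average under the uniform distribution on $J_n$.

**Theorem 2.5 (Explicit Cost).** *Let Assumptions 2.3 and 2.4 hold, and let $K\subset\mathcal I$ be a compact interval. There are $c,C>0$ such that the following holds for every compact interval $J\subseteq K$ of positive length and every $n\in\{1,2,\dots,\infty\}$. Set*

$$N=\min\{n,\ 1+|J|\sqrt T\}.$$

*a) There is a fund $X^*$, independent of $T$, such that*

$$e^T_p(X^*)\ge c\,N^{-\kappa(p)}\quad\text{for all }p\in J_n\text{ and }T>0.$$

*b) For every fund $X$ and every $T>0$,*

$$\operatorname{av}_{p\in J_n}\big[N^{\kappa(p)}\,e^T_p(X)\big]\le C.$$

The number $N$ counts the risk aversions that the market can tell apart by time $T$. Part b) is a budget constraint on efficiencies. Even a fund designed for the horizon $T$ can give efficiency $mN^{-\kappa(p)}$ to at most a proportion $C/m$ of the participants.

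The fund $X^*$ is a mixture of a bounded number of funds of the following type. Each holds the long-run portfolio of a fictitious participant $\hat p_t$. Her risk aversion falls after good news about returns or investment opportunities, and rises after bad news, with a sensitivity that declines like $1/t$; see (4.3). For finite $n$, the updating stops at the time $((n-1)/|J|)^2$. Wealth is then divided among the long-run portfolios of the participants near $\hat p_t$.

The theorem determines the best guarantee that a fund can give to all participants. Write $f\asymp g$ if $cg\le f\le Cg$ for some positive constants $c,C$.

**Corollary 2.6.** *In Theorem 2.5 take $J=K$. Set $\kappa^*=\max_K\kappa$ and $e^*(T,n)=\sup_X\inf_{p\in K_n}e^T_p(X)$.*

*a) As $N\to\infty$, $\ e^*(T,n)=N^{-\kappa^*+o(1)}$.*

*b) If $\kappa^*-\kappa(p)\asymp|p-p^*|^j$ on $K$ for some $p^*\in K$ and $j>0$, then, for large $T$,*

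$$e^*(T,\infty)\asymp\left(\frac{(\log T)^{1/j}}{\sqrt T}\right)^{\kappa^*}.$$

The next result checks Assumption 2.4. Call the model:

- *periodic* if $E$ is the whole space, the coefficients are smooth and periodic in each coordinate, and $aa'>0$;
- *Gaussian* if $E$ is the whole space, $a$ and $\Pi$ are constant, $aa'>0$, $b$ and $\theta$ are affine, and $r$ belongs to the space $\mathcal Q$ of polynomials of degree at most two;
- *square-root* if $E=(0,\infty)$, the quantities $a/\sqrt y\neq0$, $\theta/\sqrt y$ and $\Pi$ are constant, and $b,r$ belong to the space $\mathcal Q$ of affine functions.

**Proposition 2.7.** *Let Assumption 2.3 hold. In each case below, Assumption 2.4 holds on every open subinterval of $\mathcal I$ on which $\ddot\lambda>0$.*

*i) The model is periodic, and $\mathcal I=(-\infty,1)$. In this case the required solutions of (2.4) always exist.*

*ii) The model is Gaussian or square-root, and (2.4) has solutions $w_p\in\mathcal Q$, continuous in $p\in\mathcal I$. For each $p$, the linear part of the drift of $\hat L_p$ is stable, and $\exp(-pw_p/\min(1,1-p))$ is integrable under the invariant law of $\hat L_p$.*

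*In both cases, $\ddot\lambda(p)>0$ unless $\dot u_p$ and $\dot\nu_p$ vanish identically.*

**Remark 2.8 (Generic utilities).** Suppose that $S^0_T$ exceeds a deterministic function that tends to infinity. Let $U$ be a utility function with $U'(x)/x^{p-1}\to1$ as $x\to\infty$, where $0\ne p\in\mathcal I$. Define $e^T_U$ as in (2.1), with the certainty equivalent $U^{-1}(\mathbb E[U(\xi)])$.

After adding a constant to $U$, we have $U(x)\sim x^p/p$. Hence this certainty equivalent is $(1+o(1))\|\xi\|_p$ as $T\to\infty$, uniformly over $\xi\ge S^0_T/2$. Apply this fact to $X'_T$ and $2X'_T\ge X_T$, where $X'=(X+S^0)/2$. For large $T$ and all $X$, it gives

$$e^T_U(X')\ge\tfrac15\,e^T_p(X),\qquad e^T_U(X)\le5\,e^T_p(X').$$

Thus Theorem 2.5 extends, for large $T$, to any fixed finite pool of such investors whose exponents form the set $J_n$.

### 2.3. Applications

**Example 2.9 (Black–Scholes).** Let $r$ and $\theta\ne0$ be constant. Assumption 2.4 holds with $w_p=\chi_p=0$ and constant $\Phi$. Then $u_p=\theta/\gamma$ and $\kappa\equiv1$. For $T\ge1$, Theorem 2.5 gives $e^*(T,n)\asymp1/\min(n,\sqrt T)$, so the order in Theorem 2.2 is sharp.

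In the next example the long-run portfolios are the same, but the cost of pooling is different.

**Example 2.10 (Unhedgeable interest rates).** Let one stock have a constant Sharpe ratio $\theta\neq0$. Let $r(y)=y$, where

$$dY_t=\alpha(\bar r-Y_t)\,dt+\varsigma\,dW^2_t,\qquad\alpha,\varsigma>0,$$

and $W^2$ is independent of the stock's noise. Then $w_p=y/\alpha$ solves (2.4), and Proposition 2.7 applies for all $p<1$. Since $|\dot u_p|=|\theta|/\gamma^2$ and $|\dot\nu_p|=\varsigma/\alpha$,

$$\kappa=\left(1+\frac{\gamma^3\varsigma^2}{\alpha^2\theta^2}\right)^{-1}<1.$$

No participant's long-run portfolio reacts to interest rates, yet the fund $X^*$ does. It takes less risk after rates fall, because those scenarios matter most to the more risk averse participants.

**Example 2.11 (Predictable returns).** Example 2.22 of GKRX has a constant safe rate and

$$dR_t=Y_t\,dt+dW^1_t,\qquad dY_t=-Y_t\,dt+dW^2_t.$$

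For $\gamma>1/2$, let $\alpha=\sqrt{2-1/\gamma}$. Then $pw_p=(1-\alpha)y^2/2$ gives a solution of (2.4), extended by continuity to $p=0$. Under $\hat{\mathbb P}^p$ the state has drift $-\alpha y$, and its invariant density is proportional to $e^{-\alpha y^2}$. Hence Proposition 2.7 applies. Since $|\dot u_p|=|y|/\gamma^2$ and $|\dot\nu_p|=|y|/(2\alpha\gamma^2)$,

$$\kappa=\frac{4\alpha^2\gamma}{4\alpha^2\gamma+1}=\frac{8\gamma-4}{8\gamma-3}.$$

For a continuum of risk aversions $[\gamma_1,\gamma_2]\subset(1/2,\infty)$, Corollary 2.6 yields

$$e^*(T,\infty)\asymp\left(\frac{\log T}{\sqrt T}\right)^{(8\gamma_2-4)/(8\gamma_2-3)}.$$

While the planner of GKRX follows the least risk averse participant, the order of the best common guarantee in this model is set by the most risk averse one.

## 3. Proof of the Abstract Bound

Two standard facts are used. The first is Hölder's inequality for $p<1$, which for $p=0$ is Jensen's inequality:

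$$\|\xi\|_p\,\|\xi'\|_q\le\mathbb E[\xi\xi'],\qquad\xi,\xi'\ge0.\tag{3.1}$$

The second is due to Karatzas and Žitković (2003); see also GKRX, Theorem 3.1. Under Assumption 2.1, if $p\ne0$ and $\mathrm{CE}^T_p<\infty$, there is an optimal payoff $\xi_p>0$. It satisfies $\mathbb E[\xi_p^{p-1}X_T]\le\mathbb E[\xi_p^p]$ for every fund $X$.

*Proof of Theorem 2.2.* By enlarging $K$ and mixing two funds if necessary, assume that $K$ is an interval on one side of zero. Drop $T$ from the notation, and set

$$V=\log\frac{\mathrm{CE}_{p_+}}{\mathrm{CE}_{p_-}},\qquad\Lambda(p)=p\log\frac{\mathrm{CE}_p}{\mathrm{CE}_{p_-}},\qquad\Lambda_\xi(p)=p\log\frac{\|\xi\|_p}{\mathrm{CE}_{p_-}}.$$

Each $\Lambda_\xi$ is convex, and the log efficiency of $\xi$ is $(\Lambda_\xi-\Lambda)/p$. Since $\mathrm{CE}_p$ increases in $p$, we have $|\Lambda(p)|\le|p|V$ on $[p_-,p_+]$.

*Step 1: $\Lambda$ is convex on each side of zero.* For $p>0$ it is the supremum of the functions $\Lambda_\xi$. For $p<0$,

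$$p\log\mathrm{CE}_p=\sup_M\,(1-p)\log\mathbb E\big[M^{-p/(1-p)}\big],$$

where $M>0$ ranges over the variables with $\mathbb E[MX_T]\le1$ for all funds. Indeed, (3.1) gives one inequality, and $M=\xi_p^{p-1}/\mathbb E[\xi_p^p]$ gives equality. Each function in the supremum is convex, because it is the perspective of the convex function $s\mapsto\log\mathbb E[M^s]$, restricted to a line.

*Step 2: Partition.* By Step 1, the slopes of $\Lambda$ on $K$ are bounded by $CV$, with $C=C(K,p_\pm)$. Let $m=\lceil\sqrt{1+V}\rceil$. Divide $K$ into $O(m)$ intervals of length at most $1/m$, inside each of which the slope varies by at most $m$. On such an interval $[p',p'']$, the chord $l$ of $\Lambda$ satisfies $\Lambda\le l\le\Lambda+1$.

*Step 3: One fund for each interval.* If $p''<0$, take $\xi=(\xi_{p'}+\xi_{p''})/2$. Then $\Lambda_\xi\le l+|p_-|\log2$ at both endpoints, and hence on the whole interval. Thus $\Lambda_\xi\le\Lambda+1+|p_-|\log2$.

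If $p'>0$, take $\xi=\xi_{\bar p}$, where $\bar p$ is the midpoint. Since $\Lambda_\xi\le\Lambda\le l$ and $\Lambda_\xi(\bar p)\ge l(\bar p)-1$,

$$\Lambda_\xi(p)\ge2\Lambda_\xi(\bar p)-\Lambda_\xi(2\bar p-p)\ge l(p)-2\ge\Lambda(p)-2.$$

As $K$ is bounded away from zero, in both cases the efficiency of $\xi$ on the interval is bounded below in terms of $K$ and $p_\pm$. The equal mixture of these $O(m)$ funds satisfies (2.2). ∎

## 4. Proof of the Explicit Cost for Diffusions

The proof builds a fund that loses the factor $N^{\kappa(p)}$ for each participant, and a deflator that loses $N^{1-\kappa(p)}$ in each dual problem. One estimate gives both bounds. The deflator then limits the performance of every other fund.

In Sections 4.1–4.3, $p$ ranges over a neighborhood as in Assumption 2.4 iii), taken relatively compact in $\mathcal I$. Finitely many such neighborhoods cover $K$, so all constants can be chosen uniformly. Functions of the state are evaluated at $Y_t$. By (2.7), the functions $u_p,\nu_p,\beta_p$ and their first two derivatives in $p$ are $O(\Phi^{1/2})$.

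### 4.1. The long-run probabilities

**Lemma 4.1.** *If $\vartheta$ is progressively measurable and $|\vartheta_t|^2\le C\Phi(Y_t)$, then $Z=\mathcal E(\int\vartheta\cdot dW)$ is a martingale. In particular, $\hat{\mathbb P}^p$ is well defined on each $\mathcal F_T$. Moreover, $\sup_t\hat{\mathbb E}^p[\Phi(Y_t)]<\infty$.*

*Proof.* Let $\rho_j\uparrow\infty$ be the exit times of $Y$ from relatively compact open sets that exhaust $E$. Let $\mathbb Q_j$ have density $Z_{T\wedge\rho_j}$. Under $\mathbb Q_j$, and before $\rho_j$, the drift of $\Phi(Y)$ is

$$\hat L_p\Phi+(\vartheta-\beta_p)\cdot D\Phi\le C\Phi.$$

By Gronwall's lemma, $\mathbb E^{\mathbb Q_j}[\Phi(Y_{t\wedge\rho_j})]\le e^{Ct}\Phi(y_0)$ for $t\le T$. Therefore

$$\mathbb E[Z_{T\wedge\rho_j}\log Z_{T\wedge\rho_j}]=\tfrac12\,\mathbb E^{\mathbb Q_j}\int_0^{T\wedge\rho_j}|\vartheta_t|^2dt$$

is bounded in $j$, and uniform integrability gives $\mathbb E[Z_T]=1$.

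By (2.8), the process $e^{2c_0t}(\Phi(Y_t)-C/(2c_0))$ is a local $\hat{\mathbb P}^p$-supermartingale, bounded below on bounded intervals. This gives the last claim. ∎

Let $W^p=W-\int\beta_p\,dt$, a Brownian motion under $\hat{\mathbb P}^p$. Write $\|\cdot\|_{s;p}$ for $\|\cdot\|_s$ computed under $\hat{\mathbb P}^p$.

A locally square-integrable process $\nu$ with $\Pi\nu=0$ defines the *deflator*

$$M=e^{-\int r\,dt}\,\mathcal E\Big(\int(\nu-\theta)\cdot dW\Big).$$

For every fund $X$, the product $XM$ is a nonnegative local martingale, hence a supermartingale. Let $\hat X^p$ be the fund with exposure $u_p$, and let $\hat M^p$ be the deflator given by $\nu_p$. For $p\ne0$, part a) below is a version of Theorem 7 in Guasoni and Robertson (2012).

**Lemma 4.2.** *a) For every $\mathcal F_T$-measurable $\xi>0$,*

$$\begin{aligned}\|\xi\hat X^p_T\|_p&=e^{\ell(p)T+w_p(y_0)}\,\|\xi e^{-w_p(Y_T)}\|_{p;p},\\ \|\xi\hat M^p_T\|_q&=e^{-\ell(p)T-w_p(y_0)}\,\|\xi e^{w_p(Y_T)}\|_{q;p}.\end{aligned}\tag{4.1}$$

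*b) Let $f_1=\gamma|\dot u_p|^2$ and $f_2=|\dot\nu_p|^2$. Then $\langle f_1\rangle_p=A$ and $\langle f_2\rangle_p=\ddot\lambda-A$, so (2.10) holds. There are $\chi^1,\chi^2\in C^2(E)$ such that*

$$\hat L_p\chi^i+f_i=\langle f_i\rangle_p,\qquad|\chi^i|+|D\chi^i|^2\le C\Phi.\tag{4.2}$$

*Proof.* a) Drop the index $p$. By (2.5), $\beta=p(u+Dw)$, and (2.4) reads

$$\ell=r+Lw+u\cdot\theta-\tfrac12|u|^2+\tfrac p2|u+Dw|^2.$$

Itô's formula gives

$$\Gamma_T:=\log\hat X_T+w(Y_T)-w(y_0)-\ell T=\int_0^T(u+Dw)\cdot dW-\frac p2\int_0^T|u+Dw|^2dt.$$

Hence $\hat X_T\hat M_T=\mathcal E(\int\beta\cdot dW)_T=e^{p\Gamma_T}$. For $p\ne0$, both identities follow by substitution, using $q(p-1)=p$. For $p=0$ they follow from $\mathbb E[\Gamma_T]=0$, which holds by Lemma 4.1.

b) The function $v=pw$ satisfies

$$\lambda=pr+Lv+\tfrac12|Dv|^2+\frac p{2\gamma}|\theta+\Pi Dv|^2,$$

and $\beta=pu+Dv$. Differentiating twice in $p$ gives

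$$\dot\lambda=r+\hat L\dot v+\tfrac12|u|^2,\qquad\ddot\lambda=\hat L\ddot v+\dot\beta\cdot D\dot v+u\cdot\dot u.$$

Now $\dot\beta=\dot u+\dot\nu$, $\ \gamma\dot u=u+\Pi D\dot v$, and $\dot\nu=(I-\Pi)D\dot v$. Therefore $\ddot\lambda=\hat L\ddot v+f_1+f_2$.

Take $\chi^1=\chi_p$ and $\chi^2=\ddot v-\chi_p$. Then $\hat L\chi^i+f_i$ equals $A$ for $i=1$, and $\ddot\lambda-A$ for $i=2$. The growth bounds follow from (2.7). Itô's formula and the moment bound in Lemma 4.1 identify these two constants as $\langle f_i\rangle_p$. ∎

Consider a process with $dV=\mathsf b\,dt+\varsigma\cdot dW^p+d\mathsf k$, where the continuous finite variation term $\mathsf k$ will come from a reflection. Call $\mathsf b$ its drift and $\varsigma$ its volatility. Given an exponent $s<1$, set

$$\mathcal DV=\mathsf b+\tfrac s2|\varsigma|^2.$$

**Lemma 4.3.** *Suppose that $V_0$ is constant, $\mathsf k$ is nondecreasing, $|\varsigma|^2\le C\Phi$, and $\mathcal DV_t\ge-f(t)$ for a deterministic integrable $f$. Then $\|e^{V_T}\|_{s;p}\ge\exp(V_0-\int_0^Tf\,dt)$.*

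*Proof.* We have $V_T\ge V_0-\int_0^Tf\,dt+\Gamma$, where

$$\Gamma=\int_0^T\varsigma\cdot dW^p-\frac s2\int_0^T|\varsigma|^2dt.$$

For $s\neq0$, Lemma 4.1 with $\vartheta=\beta_p+s\varsigma$ gives $\hat{\mathbb E}^p[e^{s\Gamma}]=1$. For $s=0$, its moment bound gives $\hat{\mathbb E}^p[\Gamma]=0$. In both cases $\|e^\Gamma\|_{s;p}=1$. ∎

### 4.2. Construction of the fund and of the deflator

Fix $p_0\in K$ and a small $\varepsilon>0$, so that $[p_0-2\varepsilon,p_0+2\varepsilon]$ lies in one of the chosen neighborhoods. Set

$$\tau_t=\varepsilon^{-2}+t,\qquad g_p=\frac{(1-p)\dot u_p+\dot\nu_p}{\ddot\lambda(p)}.$$

Call a time $t$ *active* if $\Phi(Y_t)\le\sqrt{\tau_t}$. Define $\hat p$ by $\hat p_0=p_0$ and

$$d\hat p_t=\frac{1_{\{t\text{ active}\}}}{\tau_t}\,g_{\hat p_t}(Y_t)\cdot\big(dW_t-\beta_{\hat p_t}(Y_t)\,dt\big)+dk_t,\tag{4.3}$$

where $k$ reflects $\hat p$ at the endpoints of $[p_0-2\varepsilon,p_0+2\varepsilon]$.

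On bounded time intervals, the coefficients are bounded and Lipschitz in $\hat p$. Hence this reflected equation has a unique adapted solution. The inactive times form an open set, on which $\hat p$ and $k$ are locally constant. Since $\ddot\lambda g_p=u_p+D\partial_p(pw_p)$, the equation uses only observed returns and states.

Let $\bar X$ be the fund with exposure $u_{\hat p_t}(Y_t)$, and let $\bar M$ be the deflator given by $\nu_{\hat p_t}(Y_t)$. Neither depends on the horizon.

**Proposition 4.4.** *There are $\varepsilon_0,\eta,c>0$ such that the following holds for all $p_0\in K$, $\ 0<\varepsilon\le\varepsilon_0$, $\ |p-p_0|\le\varepsilon$ and $0\le t_1\le T$. With $\Xi_p=\exp(-\eta\,\tau_{t_1}(\hat p_{t_1}-p)^2)$,*

$$\big\|\Xi_p\,\bar X_{t_1}\,\hat X^p_T/\hat X^p_{t_1}\big\|_p\ge c\,e^{\ell(p)T}(1+\varepsilon^2t_1)^{-\kappa(p)/2},\tag{4.4}$$

$$\big\|\Xi_p\,\bar M_{t_1}\,\hat M^p_T/\hat M^p_{t_1}\big\|_q\ge c\,e^{-\ell(p)T}(1+\varepsilon^2t_1)^{-(1-\kappa(p))/2}.\tag{4.5}$$

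The factor $\Xi_p$ shows that participant $p$ obtains these bounds from scenarios in which $\hat p_{t_1}-p$ is of order $\tau_{t_1}^{-1/2}$. Both parts of Theorem 2.5 depend on this localization.

### 4.3. Proof of Proposition 4.4

Work under $\hat{\mathbb P}^p$, and drop the index $p$ from $g,\beta,\hat L$ and $\langle\cdot\rangle$. To treat the primal and dual cases together, set

$$(s,\varkappa,\Delta_t,\delta)=(p,\ \kappa,\ u_{\hat p_t}-u_p,\ \dot u_p)\quad\text{or}\quad(q,\ 1-\kappa,\ \nu_{\hat p_t}-\nu_p,\ \dot\nu_p).$$

Exposures are orthogonal to unhedgeable premia. Hence $\log(\bar X/\hat X^p)$ in the first case, and $\log(\bar M/\hat M^p)$ in the second, equals

$$\xi_t=\int_0^t\Delta\cdot dW^p-\frac12\int_0^t|\Delta|^2dt'.$$

Let $s^-=\max(-s,0)$. By (2.7) and (2.9), there is $\alpha\in[0,C]$ with $\alpha s^-\le1$, such that $w_p\le\alpha\Phi$ in the first case and $-w_p\le\alpha\Phi$ in the second. In view of (4.1), it suffices to prove, with $h=\hat p-p$, that

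$$\big\|\exp\big(\xi_{t_1}-\eta\tau_{t_1}h_{t_1}^2-\alpha\Phi(Y_T)\big)\big\|_{s;p}\ge c\,(\tau_{t_1}/\tau_0)^{-\varkappa/2}.\tag{4.6}$$

Set $G=\langle|g|^2\rangle=(1-p\kappa)/\ddot\lambda$, which is bounded and bounded away from zero. Lemma 4.2 b) and $\dot u\cdot\dot\nu=0$ give, in both cases,

$$\langle g\cdot\dot\beta\rangle=1,\qquad\langle g\cdot\delta\rangle=\varkappa,\qquad(1-s)\,G\,\langle|\delta|^2\rangle=\varkappa(1-s\varkappa).\tag{4.7}$$

In the dual case, the last identity uses $1-q=1/\gamma$ and $1-q(1-\kappa)=(1-p\kappa)/\gamma$.

Errors will be measured by

$$\varrho=|h|+\tau^{-1/2},\qquad\omega=|h|^3+\tau^{-6/5},\qquad\Psi=\frac{\Phi^4}{(\Phi+\sqrt\tau)^3}.$$

Note that $\varrho\le4\varepsilon$, $\ \varrho^3\le4\omega$ and $\Psi\le\Phi$. At inactive times, $h$ is frozen and $\Phi\le8\Psi$. At active times, $\Phi/\tau\le\varrho$ and

$$dh=-\tau^{-1}g_{\hat p}\cdot(\beta_{\hat p}-\beta)\,dt+\tau^{-1}g_{\hat p}\cdot dW^p+dk.\tag{4.8}$$

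Thus $h$ has drift $O(\varrho^2)$ and volatility $O(\Phi^{1/2}/\tau)$. Here and below, constants do not depend on $\varepsilon,p_0,p,t_1,T$. The first three steps construct, on $[0,t_1]$, a process $V$ to which Lemma 4.3 applies.

*Step 1: The leading term.* Fix $\eta_0\in(0,1]$ such that $\max(|p|,|q|)\eta_0\le1/8$ throughout the neighborhood. Let

$$x_t=\eta_0\sqrt{\tau_t/\tau_{t_1}},\qquad z=x+|h|^{1/2},\qquad\zeta=(\varkappa+z)/G.$$

For small $\varepsilon$ we have $|s|z\le1/4$. Define

$$Q(t,h)=\frac1G\Big(\frac{\varkappa+x_t}2\,h^2+\frac25|h|^{5/2}\Big),\qquad V^1=\xi-\tau Q+\frac\varkappa2\log\frac\tau{\tau_0}.$$

Then $\partial_hQ=\zeta h$ and $\partial_h^2Q=(\varkappa+x+\frac32|h|^{1/2})/G$. At active times, $V^1$ has volatility $\Delta-\zeta hg_{\hat p}$ and drift

$$-\frac12|\Delta|^2-\partial_t(\tau Q)+\zeta h\,g_{\hat p}\cdot(\beta_{\hat p}-\beta)-\frac{\partial_h^2Q}{2\tau}|g_{\hat p}|^2+\frac\varkappa{2\tau}.$$

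Insert the expansions

$$\Delta=h\delta+O(h^2\Phi^{1/2}),\qquad\beta_{\hat p}-\beta=h\dot\beta+O(h^2\Phi^{1/2}),\qquad g_{\hat p}=g+O(|h|\Phi^{1/2}),$$

and use $|h|^{1/2}/\tau\le\omega$, which follows from Young's inequality. The result is

$$\mathcal DV^1=h^2F+\frac H\tau-\partial_t(\tau Q)+O(\omega\Phi+\varepsilon^2\Psi),\tag{4.9}$$

where

$$F=-\frac12|\delta|^2+\zeta\,g\cdot\dot\beta+\frac s2|\delta-\zeta g|^2,\qquad H=\frac\varkappa2-\frac{\varkappa+x}{2G}|g|^2.$$

Equation (4.9) also holds at inactive times, because each of its terms is then $O(\varrho^2\Phi)=O(\varepsilon^2\Psi)$. At all times, the volatility of $V^1$ is $O(\varrho\Phi^{1/2})$.

*Step 2: Averaging over the state.* Since $\dot u\cdot\dot\nu=0$,

$$h^2F+H/\tau=\varkappa/(2\tau)+m_1(t,h)f_1+m_2(t,h)f_2.$$

Each $m_i$ is a linear combination of $h^2$, $|h|^{5/2}$, $|h|^3$ and $1/\tau$, whose coefficients are polynomials in $x_t$. As $dx_t/dt=x_t/(2\tau_t)$,

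$$|m_i|\le C\varrho^2,\qquad|\partial_hm_i|\le C|h|,\qquad|\partial_h^2m_i|\le C,\qquad|\partial_tm_i|\le C\varrho^4.$$

Set $V^2=m_1\chi^1+m_2\chi^2$. By (4.2) and (4.8), its volatility is $O(\varrho^2\Phi^{1/2})$. Its drift is $\sum_im_i(\langle f_i\rangle-f_i)$ plus four terms. They come from the time derivative, the drift of $h$, the quadratic variation of $h$, and its covariation with $Y$. The last three vanish at inactive times. The four terms are bounded by constant multiples of

$$\varrho^4\Phi,\qquad\varrho^3\Phi,\qquad\Phi^2/\tau^2,\qquad\varrho\Phi/\tau,$$

so all of them are $O(\varrho^3\Phi)$. Consequently, adding $V^2$ replaces $F$ and $H$ in (4.9) by their averages, computed with $(t,h)$ fixed.

By (4.7), $\langle H\rangle=-x/2$ and

$$2G\langle F\rangle=-\varkappa(1-s\varkappa)+2(\varkappa+z)(1-s\varkappa)+s(\varkappa+z)^2=\varkappa+2z+sz^2.$$

On the other hand,

$$2G\,\partial_t(\tau Q)=h^2\big(\varkappa+\tfrac32x+\tfrac45|h|^{1/2}\big)\le h^2\big(\varkappa+\tfrac32z\big).$$

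The terms $\varkappa h^2$ cancel, which is what singles out the exponent. Since $z/2+sz^2\ge z/4\ge|h|^{1/2}/4$, there is a constant $C_1$ such that

$$\mathcal D(V^1+V^2)\ge\frac{|h|^{5/2}}{8G}-\frac x{2\tau}-C_1(\omega\Phi+\varepsilon^2\Psi).\tag{4.10}$$

*Step 3: Absorbing the errors.* By (4.8), the process $\omega\Phi$ has volatility $O(\omega\Phi^{1/2})$ and drift at most $\omega\hat L\Phi+C\varrho^4\Phi$. Since $\varrho^4\le16\varepsilon\omega$, condition (2.8) bounds this drift by $-c_0\omega\Phi+C\omega$ for small $\varepsilon$.

As a function of $(\tau,\Phi)$, the quantity $\Psi$ decreases in $\tau$, and satisfies

$$\Psi\le\Phi\,\partial_\Phi\Psi\le4\Psi,\qquad|\partial_\Phi^2\Psi|\le C\Psi/\Phi^2.$$

Thus its volatility is $O(\Psi\Phi^{-1/2})$, and its drift is at most

$$(C/\Phi-2c_0)\Psi\le-c_0\Psi+C'\tau^{-3/2}.$$

The last inequality uses $\Psi\le\Phi^4\tau^{-3/2}$ on the set $\{\Phi\le C/c_0\}$.

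Finally, let $\phi_t=\alpha e^{-c_0(T-t)}$. Since $s^-\phi\le1$, condition (2.8) gives, on all of $[0,T]$,

$$\mathcal D(-\phi\Phi)\ge-c_0\phi\Phi-\phi\big(\hat L\Phi+\tfrac12|D\Phi|^2\big)\ge\phi\,(c_0\Phi-C).\tag{4.11}$$

Set $C_2=2C_1/c_0$, and define

$$\Theta=C_2\,\omega\Phi+\varepsilon\Psi,\qquad V=V^1+V^2-\Theta-\phi\Phi.$$

For small $\varepsilon$ we have $C_2\omega\le\varepsilon$, hence $\Theta\le2\varepsilon\Phi$. The volatilities of $V^1+V^2$, $\Theta$ and $\phi\Phi$ are respectively

$$O(\varepsilon\Phi^{1/2}),\qquad O(\Theta\Phi^{-1/2}),\qquad O(\phi\Phi^{1/2}).$$

Their pairwise products, and the square of the second, are therefore $O(\varepsilon(\Theta+\phi\Phi))$. The other two squares are already counted in (4.10) and (4.11). Adding the estimates,

$$\begin{aligned}\mathcal DV\ge{}&\frac{|h|^{5/2}}{8G}-\frac x{2\tau}-C(C_2\omega+\tau^{-3/2}+\phi)\\&+(c_0-C\varepsilon)(\Theta+\phi\Phi)-C_1(\omega\Phi+\varepsilon^2\Psi).\end{aligned}$$

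For small $\varepsilon$ the second line is nonnegative, and $|h|^{5/2}/(8G)\ge CC_2|h|^3$. Hence

$$\mathcal DV\ge-\frac x{2\tau}-C(\tau^{-6/5}+\phi)\quad\text{on }[0,t_1].\tag{4.12}$$

On $[t_1,T]$, freeze $V^1+V^2-\Theta$ at its value at $t_1$. Then $\mathcal DV\ge-C\phi$ on that interval, by (4.11). These lower bounds are deterministic. Their integrals are uniformly bounded, because

$$\int_0^{t_1}\frac x{2\tau}\,dt\le\eta_0,\qquad\int_0^\infty\tau^{-6/5}dt\le5,\qquad\int_0^T\phi\,dt\le\frac\alpha{c_0}.$$

*Step 4: Reflection and endpoints.* Reflection occurs only at active times with $|h|\ge\varepsilon$, and it satisfies $h\,dk\le0$. At such times, for small $\varepsilon$,

$$h\,\partial_h(-\tau Q+V^2-\Theta)\le-\frac{\tau|h|^{5/2}}G+Ch^2\Phi\le h^2\sqrt\tau\Big(C-\frac{\varepsilon^{-1/2}}G\Big)\le0.$$

Thus the reflection term in $V$ is nondecreasing. The volatility of $V$ is $O(\Phi^{1/2})$, and $V_0\ge-C$ because $\tau_0h_0^2\le1$. Lemma 4.3 now gives $\|e^{V_T}\|_{s;p}\ge c$.

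It remains to bound $V_T$ from above. At time $t_1$ we have $\tau Q\ge\eta_0\tau h^2/(2G)$ and $V^2\le C\varrho^2\Phi$. If $t_1$ is inactive, then $V^2\le C\varepsilon^2\Psi\le\Theta$. If it is active, then $\Phi\le\varepsilon\tau$, so $V^2\le C\varepsilon(\tau h^2+1)$.

Choose $\eta>0$ with $\eta\le\eta_0/(4G)$ for all $p$. In either case, for small $\varepsilon$,

$$V_T\le\xi_{t_1}-\eta\tau_{t_1}h_{t_1}^2-\alpha\Phi(Y_T)+\frac\varkappa2\log\frac{\tau_{t_1}}{\tau_0}+1.$$

This proves (4.6). ∎

### 4.4. Proof of the main results in Section 2.2

*Proof of Theorem 2.5.* Take $t_1=0$ and $p_0=p$ in Proposition 4.4. Together with (3.1), it gives

$$c\,e^{\ell(p)T}\le\mathrm{CE}^T_p\le c^{-1}e^{\ell(p)T},\qquad p\in K,\ T>0.\tag{4.13}$$

Fix an integer $m\ge|K|/(2\varepsilon_0)$. Divide $J$ into $m$ intervals of the form $I=[p_0-\varepsilon,p_0+\varepsilon]$, with $\varepsilon=|J|/(2m)$. Since $m$ is fixed, it suffices to treat the participants in one such interval. Part a) then follows by mixing $m$ funds, and part b) by adding $m$ bounds.

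Let $t^*=((n-1)/|J|)^2\in[0,\infty]$ and $t_1=\min(T,t^*)$. Then

$$N=1+|J|\sqrt{t_1},\qquad\varepsilon^2\tau_{t_1}=1+\varepsilon^2t_1\asymp N^2,$$

with constants that depend only on $m$. For finite $n$, comparison of a Gaussian sum with its integral gives

$$\sum_{p\in J_n}\Xi_p\le1+\frac n{|J|}\sqrt{\frac\pi{\eta\tau_{t_1}}}.$$

For $n=\infty$, integrate directly. Since $N\le n$, in both cases there is a constant $C_*\geq1$ such that, pathwise,

$$\operatorname{av}_{p\in J_n}\Xi_p\le C_*/N.\tag{4.14}$$

a) Follow $\bar X$ until $t^*$. If $t^*<\infty$, invest at that time the fraction $\Xi_p/C_*$ of wealth in $\hat X^p$ for each $p\in J_n\cap I$, and the remainder in the safe asset. Hold these positions thereafter. Here $\Xi_p$ is computed with $t_1=t^*$, for which $N=n$. By (4.14), the fractions add up to at most one.

This fund does not depend on $T$. Its value at any horizon $T$ is at least

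$$C_*^{-1}\,\Xi_p\,\bar X_{t_1}\,\hat X^p_T/\hat X^p_{t_1},\qquad t_1=\min(T,t^*).$$

The claim follows from (4.4) and (4.13).

b) Let $X$ be any fund, and let $p\in I$. Use (4.13), (4.5), (3.1), and then the supermartingale property of $X\hat M^p$ on $[t_1,T]$:

$$c\,N^{\kappa(p)-1}e^T_p(X)\le\mathbb E\Big[X_T\,\Xi_p\,\bar M_{t_1}\frac{\hat M^p_T}{\hat M^p_{t_1}}\Big]\le\mathbb E\big[X_{t_1}\bar M_{t_1}\,\Xi_p\big].$$

The variable $X_{t_1}\bar M_{t_1}$ does not depend on $p\in I$, and its mean is at most one. Averaging over $p$ and using (4.14) gives

$$\operatorname{av}_{p\in J_n}\big[1_I(p)\,N^{\kappa(p)}e^T_p(X)\big]\le C_*/c.\qquad∎$$

*Proof of Corollary 2.6.* a) Theorem 2.5 a) gives $e^*\ge cN^{-\kappa^*}$. Fix $\epsilon>0$. By continuity, $\kappa\ge\kappa^*-\epsilon$ on a proportion of $K_n$ that is bounded away from zero for large $n$. Theorem 2.5 b) then gives $e^*\le C_\epsilon N^{-\kappa^*+\epsilon}$.

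b) Divide $K$ into $m=\lceil(\log T)^{1/j}\rceil$ equal intervals, and apply Theorem 2.5 to each of them. The relevant value of $N$ is $N_0=1+|K|\sqrt T/m$, and $\log N_0\asymp m^j$ for large $T$.

On an interval that contains $p^*$, we have $N_0^{\kappa(p)}\ge cN_0^{\kappa^*}$. Hence $e^*\le CN_0^{-\kappa^*}$.

On an interval $i$ places away from that one, $|p-p^*|\ge(i-1)_+|K|/m$. The fund for this interval therefore has efficiency at least $cN_0^{-\kappa^*}\exp(c(i-1)_+^j)$ on it. Mix these funds with weights proportional to $\exp(-c(i-1)_+^j)$. The sum of these numbers is bounded uniformly in $m$, so $e^*\ge cN_0^{-\kappa^*}$. ∎

*Proof of Proposition 2.7.* i) Work on the torus with $v=pw$, normalized to have mean zero. Its equation, displayed in the proof of Lemma 4.2, has the form

$$\tfrac12\operatorname{tr}(aa'\nabla^2v)+\mathcal H(y,\nabla v)=\lambda.$$

Locally uniformly in $p<1$, we have $\mathcal H\ge c|\nabla v|^2-C$ and $|\nabla_y\mathcal H|\le C(1+|\nabla v|^2)$.

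Evaluating the equation at the extrema of $v$ bounds $\lambda$. The equation then gives $|\nabla^2v|\ge c|\nabla v|^2-C$. Differentiate it in $y$, multiply by $\nabla v$, and evaluate at a maximum point of $|\nabla v|^2$. This yields

$$|\nabla^2v|^2\le C\big(|\nabla v||\nabla^2v|+1+|\nabla v|^3\big)$$

at that point. The two inequalities bound $\nabla v$, and elliptic regularity bounds all higher derivatives, locally uniformly in $p$.

The linearization of the equation is $(f,l)\mapsto\hat L_pf-l$. By the maximum principle and the Fredholm alternative, it is an isomorphism from $\{f\in C^{2,1/2}:\int f=0\}\times\mathbb R$ onto $C^{0,1/2}$. The implicit function theorem and the preceding bounds continue the solution $(v,\lambda)=(0,0)$ at $p=0$ to a smooth branch on $(-\infty,1)$.

The functions $w_p=v_p/p$ and $\ell=\lambda/p$ extend smoothly to $p=0$ and solve (2.4). The same isomorphism solves (2.6), continuously in $p$. A large constant $\Phi$ satisfies (2.7)–(2.9).

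ii) Normalize $w_p$ to have no constant term. The right side of (2.4) maps the finite-dimensional space $\mathcal Q$ into itself, and its derivative in $w$ is $\hat L_p$. Stability makes $\hat L_p$ invertible on $\mathcal Q$ modulo constants. Hence $(\ell,w_p)$ is smooth in $p$. Since $|\dot u_p|^2\in\mathcal Q$, equation (2.6) also has a solution in $\mathcal Q$, continuous in $p$.

Fix $p$. In the Gaussian case, let $B$ be the linear part of the drift of $\hat L_p$, and let $\Gamma$ be the inverse of its invariant covariance. Then

$$\Gamma B+B'\Gamma+\Gamma aa'\Gamma=0.$$

Take $\Phi=\frac\vartheta2y'\Gamma y+C$, with $0<\vartheta<1$. The quadratic part of $\hat L_p\Phi+\frac12|D\Phi|^2$ is $-\frac12\vartheta(1-\vartheta)|a'\Gamma y|^2$, which gives (2.8).

The integrability hypothesis says that the quadratic part of $-pw_p/\min(1,1-p)$ is strictly smaller than $\frac12y'\Gamma y$. Thus (2.9) holds for $\vartheta$ close to one and $C$ large. Both strict inequalities persist near $p$, and (2.7) is immediate.

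In the square-root case, the invariant law is a gamma law with some rate $\Gamma$. The same argument applies to $\Phi=\vartheta\Gamma y+C$, with linear parts in place of quadratic ones.

Finally, the identity $\ddot\lambda=\langle f_1+f_2\rangle_p$ in Lemma 4.2 does not use $\ddot\lambda>0$. In all three classes the invariant law has a positive density, which proves the last assertion. ∎
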